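# Generative Capacity of Learnable Classes of Optimal Categorial Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every infinite context-free language, over any lexicon, is generated up to finitely many strings by a classical categorial grammar that is optimal, least-valued and of least cardinality. Thus two of Kanazawa's learnable classes have essentially the full weak generative capacity of categorial grammars. Semi-rigid grammars have this capacity below the growth rate $2+\sqrt2$, and the constant is sharp. A finer form of guided unification learns a class that generates every context-free language exactly.

**Keywords** CATEGORIAL GRAMMAR, LEARNING, UNIFICATION, GENERATIVE CAPACITY

## 1 Introduction

Classical categorial grammars generate all context-free languages (Bar-Hillel et al. (1960)), but the whole class is not learnable, even from functor-argument structures. Learning by unification therefore limits lexical ambiguity. The optimal unification of Buszkowski and Penn (1990) does not limit it enough: Kanazawa (1998) shows that optimal grammars are not learnable. He obtains learnable classes by selecting the *least-valued* grammars, or those of *least cardinality*. Marciniec (2005) instead guides the order of unification, and obtains the learnable class of *semi-rigid* grammars.

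We ask which languages are lost by these restrictions. For a fixed bound on ambiguity the loss is known to be real. The $k$-valued grammars form a strict hierarchy (Kanazawa (1998)). Rigid grammars miss even $a^+$, although they generate a homomorphic encoding of every context-free language (Vishnikin and Okhotin (2025)). For the three classes above, which have no fixed bound, we know of no earlier answer. One would expect a large loss, since a learner that minimizes the lexicon on positive data merges categories whenever this saves a type.

Our main result, Theorem 4, is that no infinite context-free language is lost, apart from finitely many of its strings. A single grammar can be made optimal, least-valued and of least cardinality, using only the two ordinary slashes. It can also retain the analyses of a given grammar, except for a bounded part at the top of each sentence.

We then turn to guided unification. Semi-rigid grammars reach all context-free languages, up to finite sets, exactly when the lexicon has at most three words (Corollary 11). This follows from a sharp threshold on growth rates. If the guide also sees the head words of the arguments, every context-free language is reached exactly, and the learning function runs in polynomial time (Theorems 6 and 7).

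The closest earlier result is that of Sakakibara (1992): reversible context-free grammars are learnable from skeletons and generate all context-free languages. Skeletons may contain unary branches, which can hold any amount of information, whereas a functor-argument structure adds only a bounded number of bits per word. Sections 4–6 use the idea of spreading a code over a long block of letters, as in Crespi Reghizzi and San Pietro (2012, 2019). Lemma 5 elaborates the left-corner construction of Rosenkrantz (1967), and the learner of Section 5 merges states in the manner of Angluin (1982).

All learning here is from structures, and some of the structures we construct are artificial. We claim nothing about learning from strings.

## 2 Preliminaries

Our notation follows Marciniec (2005). The lexicon $V$ is a finite set of *words*, and $m=\mathsf{card}(V)$. Languages are subsets of $V^+$. The set $\mathsf{FS}(V)$ of *structures* contains $V$, and contains $(A_1,\dots,A_n)_i$ whenever $n\ge2$, $1\le i\le n$ and the $A_j$ are structures. Here $A_i$ is the *functor* and the other $A_j$ are *arguments*. *Types* are the members of $\mathsf{Tp}=\mathsf{FS}(\mathsf{Var}\cup\{\mathsf S\})$. Substitutions fix $\mathsf S$.

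A *grammar* is a finite set $G\subseteq V\times\mathsf{Tp}$, and $I_G(v)$ is the set of types it assigns to $v$. A *derivation* labels the nodes of a structure with types. A leaf $v$ gets a member of $I_G(v)$. If $(A_1,\dots,A_n)_i$ gets $t_i$ and each argument $A_j$ gets $t_j$, then $A_i$ must get $(t_1,\dots,t_n)_i$. The structures of type $\mathsf S$ are the *sentences* of $G$. They form $\mathsf{FL}(G)$, and their yields form $\mathsf L(G)$. For every substitution $\alpha$ we have $\mathsf{FL}(G)\subseteq\mathsf{FL}(\alpha[G])$.

We say that $G$ *almost generates* $L$ if $\mathsf L(G)\subseteq L$ and $L\setminus\mathsf L(G)$ is finite. A grammar is *binary* if its types are built with $n=2$ only, that is, with $/$ and $\backslash$. An *argument type* of $G$ is a type occurring as an argument within an assigned type. A subtype of an assigned type is *useless* if it labels no node in any derivation of a sentence.

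**Definition 1** A grammar $G'$ *covers* $G$ if $\mathsf{FL}(G)\subseteq\mathsf{FL}(G')$. The grammar $G$ is

- *optimal* if it has no useless type and no two distinct types of one word are unifiable;
- *of least cardinality* if $\mathsf{card}(G)\le\mathsf{card}(G')$ for every $G'$ covering $G$;
- *least-valued* if $\max_v\mathsf{card}(I_G(v))\le\max_v\mathsf{card}(I_{G'}(v))$ for every $G'$ covering $G$.

Learning means identification in the limit (Gold (1967)) of $\mathsf{FL}(G)$ from an enumeration of its members.

**Theorem 1 (Kanazawa (1998))** *Among binary grammars over $V$, the least-valued grammars form a learnable class, and so do the grammars of least cardinality.*

The *step* of $(A_1,\dots,A_n)_i$ is the pair $(i-1,n-i)$, and its size is $n-1$. The two *binary* steps are $\mathsf l=(1,0)$ and $\mathsf r=(0,1)$. A *valency* $\pi$ is a finite sequence of steps, and $|\pi|$ is the sum of their sizes. Two valencies are *incomparable* if neither is a prefix of the other.

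Following functors down from the root of a structure, we reach its *head* $v$. The steps on this path, read upwards, form its *valency* $\pi$. The arguments attached to the path are its *dependents* $B_1,\dots,B_k$, listed from left to right, with $k=|\pi|$. We write the structure as $v\langle\pi;B_1,\dots,B_k\rangle$. Each occurrence of a word heads a largest substructure, its *phrase*. The valency and dependents of the occurrence are those of its phrase.

Let $\pi[t;t_1,\dots,t_k]$ be the type that the head must carry if the dependents have types $t_1,\dots,t_k$ and the whole has type $t$. For instance, $\mathsf{lr}[t;t_1,t_2]=t_1\backslash(t/t_2)$. Thus

$$v\langle\pi;B_1,\dots,B_k\rangle\text{ has type }t\iff\pi[t;t_1,\dots,t_k]\in I_G(v)\text{ for some types }t_j\text{ of }B_j.\tag{1}$$

Every type is uniquely $\pi[p;t_1,\dots,t_k]$ with $p$ primitive. We call $\pi$ its *spine*, $p$ its *target*, and the $t_j$ its *spine arguments*. The spine of $\pi[t;\dots]$ is $\pi$ followed by the spine of $t$. Types with incomparable spines are not unifiable.

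In this notation the definition of Marciniec (2005) reads as follows.

**Definition 2** An optimal grammar $G$ is *semi-rigid* if no two distinct types $t,t'$ of one word satisfy either of these conditions:

- (R1) they have the same spine, and their targets are both $\mathsf S$ or both variables;
- (R2) $t=\pi[s;\dots]$ and $t'=\pi[s';\dots]$ for some $\pi$ and some argument types $s,s'$ of $G$.

**Proposition 2** *In derivations of sentences of a semi-rigid grammar, the type of an occurrence is determined by its word, its valency, and whether it heads the sentence.*

**Proof** For heads of sentences use (1) and (R1). Every other phrase is a dependent and so has an argument type. For these use (1) and (R2). □

## 3 Grammars of Least Cardinality

**Example 1** The usual translation of the rules $X\to aY$ and $X'\to aY'$ gives $a$ the types $x/y$ and $x'/y'$. Replacing all variables by $\mathsf S$ produces a smaller covering grammar. Making the types non-unifiable is not enough to prevent such savings, because a covering grammar need not be a substitution instance. It may introduce a few new types in order to discard many old ones.

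We shall represent each nonterminal by a functor type that completes it to a sentence, so that the data reveal the spine of this type. We then make it more expensive to avoid that spine than to keep all the rules apart.

A *headed grammar* is a context-free grammar with rules $X\to v\langle\pi;Y_1,\dots,Y_k\rangle$, where the $Y_j$ are nonterminals and $\pi$ consists of binary steps. It derives structures, and hence strings. Every context-free language has a headed grammar, by the normal form of Greibach (1965).

Fix a language $L$. A *context* of a nonempty set $U$ of strings is a pair $(u,w)$ with $uUw\subseteq L$. Its length is $|uw|$. The set $U$ is *deep* if it has arbitrarily long contexts. A word $b$ is deep if $\{b\}$ is, that is, if $b$ occurs in infinitely many strings of $L$.

**Lemma 3** *Let $L$ be infinite and context-free. There are a headed grammar $\Delta$ with start symbol $Z$, and sets $\|X\|\subseteq V^+$ for its nonterminals, such that:*

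- *(a) $\Delta$ generates all but finitely many strings of $L$, every nonterminal derives a string, and $Z$ occurs on no right side;*
- *(b) $\|Z\|=L$, and in each rule of $X$, replacing every $Y_j$ by a member of $\|Y_j\|$ yields a member of $\|X\|$;*
- *(c) $\|X\|$ is deep for $X\ne Z$;*
- *(d) distinct rules with the same left side, head and valency have, at some position, distinct nonterminals $Y,Y'$ with $\|Y\|$ and $\|Y'\|$ infinite;*
- *(e) for each deep word $b$ there is a nonterminal $[b]$ with $\|[b]\|=\{b\}$, whose only rule is $[b]\to b$.*

**Proof** Take a headed grammar $\Delta_0$ for $L$ without useless symbols. Call a nonterminal finite, infinite or deep according to the language it derives. Nonterminals in the rules of a deep nonterminal are deep.

For a structure $\tau=v\langle\pi;\tau_1,\dots,\tau_k\rangle$, let $[\tau]$ be a nonterminal with the single rule $[\tau]\to v\langle\pi;[\tau_1],\dots,[\tau_k]\rangle$. Its set contains just the yield of $\tau$. We include the nonterminals $[\tau]$ needed below and those required by (e).

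Let $X$ be deep and infinite. A *variant* $e$ of $X$ is a rule of $X$ together with a choice, at each position holding a finite nonterminal, of one structure $\tau$ derived from it. There are finitely many variants. Introduce $X^e$, and let $\|X^e\|$ be the language of $X$. The rules of $X^e$ come from the rule in $e$ by replacing each finite nonterminal by the chosen $[\tau]$, and each infinite $Y$ by any $Y^{e'}$. These rules satisfy (d). Together the $X^e$ derive exactly the structures derived from $X$.

Choose $d\ge1$ larger than the lengths of all contexts of non-deep nonterminals. Every rule contributes a word, so a nonterminal at depth $d$ in a derivation is deep. Cutting derivations at depth $d$ gives finitely many sentential forms. In these, replace finite nonterminals by their strings in all possible ways. Discard the forms left without nonterminals, which loses finitely many strings.

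Each remaining form contains a word adjacent to an infinite nonterminal. Make that word the head, and choose a binary valency whose first step takes that nonterminal. Replace every other word $b$ by $[b]$, noting that $b$ is deep. Replace every nonterminal $Y$ by some $Y^e$, in all possible ways. These are the rules of $Z$.

Finally, in each rule of $Z$, replace the nonterminal taken by the first step with a fresh copy having the same rules and the same set. This secures (d) for $Z$. The other conditions hold by construction. □

**Theorem 4** *Every infinite context-free language is almost generated by a binary grammar that is optimal, least-valued and of least cardinality.*

**Proof** Take $\Delta$ from Lemma 3, with nonterminals $X_0=Z,X_1,\dots,X_N$ and at most $k_0$ dependents in any rule. Call $X\neq Z$ *wide* if $\|X\|$ is infinite. Put

$$P=(k_0+1)(N+1),\qquad\mu=(\mathsf{rl})^{k_0+1}.$$

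*Types for nonterminals.* Choose $M\ge2P(|\mu|+NP+3)$ so large that strings of $L$ longer than $M$ contain only deep words. For each $X\ne Z$ choose a context of $\|X\|$ of length at least $M$. Among these, take one whose shorter side is as short as possible.

Cut the shorter side into single words. Cut the longer side into at least one and at most $P$ *pieces*, each of length at least $|\mu|+NP+3$. If this produces $i$ parts on the left and $j$ on the right, put $\pi_X=\mathsf l^i\mathsf r^j$. Let $\pi_Z$ be empty. We choose the numbers of pieces so that

$$|\pi_{X_g}|\equiv(k_0+1)g\pmod P\qquad(0\le g\le N).$$

For binary valencies $\pi,\pi'$ of size at most $k_0$, it follows that

$$\pi\pi_X=\pi'\pi_{X'}\ \text{ implies }\ X=X'\text{ and }\pi=\pi'.\tag{2}$$

Also, $\pi\pi_X$ contains at most $k_0$ occurrences of $\mathsf{rl}$, so

$$\mu\text{ is not a prefix of }\pi\pi_X.\tag{3}$$

Give each piece of each context its own variable. Put $T_Z=\mathsf S$ and

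$$T_X=\pi_X[\mathsf S;t_1,\dots,t_{i+j}],$$

where the arguments correspond to the parts of the context. A piece contributes its variable, and a single word $b$ contributes $T_{[b]}$.

This definition is not circular. Suppose $b'$ lies on the shorter side of the context chosen for $[b]$. The same string of $L$ gives $b'$ a context of the same length with a strictly shorter side. So the $T_{[b]}$ are defined by induction on the length of the shorter side, and the other $T_X$ after them.

*Pieces and witnesses.* For a binary valency $\sigma$ and a string $z$ with $|z|>|\sigma|$, let $F(z,\sigma)$ be the structure with yield $z$ and valency $\sigma\mathsf r^{|z|-1-|\sigma|}$. Its dependents are single words. The position of its head depends only on the number of steps $\mathsf l$ in $\sigma$.

There are at most $NP$ pieces. Give the $i$-th piece $z$ the structure

$$F(z,\ \mu\,\mathsf l\,\mathsf l^i\,\mathsf r\,\mathsf l^{NP-i}).$$

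Let $W$ exceed the total number of pieces and rules of $\Delta$. For each wide $X$ take a sufficiently long $z_X\in\|X\|$. Its words are deep by (c). The structures

$$F(z_X,\ \mu\,\mathsf r\,\mathsf l^i\,\mathsf r\,\mathsf l^{NW-i}),\qquad1\le i\le NW,$$

have a common head $a_X$. For each word $a$ of the form $a_X$, distribute the $NW$ indices among the wide $X$ with $a_X=a$, giving each at least $W$. The structures whose indices are given to $X$ are the *witnesses* of $X$.

Thus every word heads either no witness or exactly $NW$ witnesses. The pieces and witnesses with a given head have pairwise incomparable valencies, all beginning with $\mu$.

*The grammar.* Let $G$ assign to $v$ the following types:

- $\pi[T_X;T_{Y_1},\dots,T_{Y_k}]$ for each rule $X\to v\langle\pi;Y_1,\dots,Y_k\rangle$;
- $\kappa[T_X;T_{[b_1]},\dots,T_{[b_k]}]$ for each witness $v\langle\kappa;b_1,\dots,b_k\rangle$ of $X$;
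- $\kappa[y;T_{[b_1]},\dots,T_{[b_k]}]$ for each piece $v\langle\kappa;b_1,\dots,b_k\rangle$ with variable $y$.

Every witness of $X$, and every structure derived from $X$, has type $T_X$. Every piece has its variable as a type. Hence any structure of type $T_X$ can be applied to the parts of the context of $X$. We call the resulting sentence its *completion*. Completion keeps the head and appends $\pi_X$ to the valency. For $X=Z$ it changes nothing.

*The language.* We prove three claims together, by induction on structures:

- a structure of type $y$ yields the piece of $y$;
- for $X\neq Z$, a structure of type $T_X$ yields a member of $\|X\|$;
- a structure of type $\mathsf S$ yields a member of $L$.

Only one assigned type has target $y$. Its spine arguments are the $T_{[b]}$ for the remaining words of the piece, which gives the first claim.

If $v\langle\sigma;\dots\rangle$ has type $T_X$, the type of its head has the variables of the pieces of $X$ among its spine arguments. It therefore comes from a rule or a witness of $X$. Comparing spines shows that $\sigma$ is the valency of that rule or witness. The second claim follows from (b), or from $z_X\in\|X\|$.

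In a structure of type $\mathsf S$, the head carries the type of a rule or witness of some $X$ and takes all its spine arguments. So the yield is a member of $\|X\|$ placed in the context of $X$, which is empty for $X=Z$. This proves the third claim. By (a), $G$ almost generates $L$.

*Covering grammars.* Let $G'$ cover $G$. Each piece is a dependent in a sentence of $G$. So if it has head $v$ and valency $\kappa$, some type in $I_{G'}(v)$ has a spine beginning with $\kappa$.

Next consider a witness of $X$ with head $v$ and valency $\kappa$. Its completion is a sentence, so some type in $I_{G'}(v)$ has spine exactly $\kappa\pi_X$. Call the witness *tight* if no other type in $I_{G'}(v)$ has a spine beginning with $\kappa$. By (1),

$$\text{every type that }G'\text{ gives to a tight witness of }X\text{ has spine }\pi_X.\tag{4}$$

By incomparability, no type of $v$ is counted for two different pieces or witnesses. There are two cases.

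Suppose some wide $X$ has no tight witness. Then at least $W$ witnesses account for two types each. If $\omega$ is the total number of witnesses, the choice of $W$ gives

$$\mathsf{card}(G')\ge\omega+W>\mathsf{card}(G),$$

$$\mathsf{card}(I_{G'}(a_X))\ge NW+W>\max_v\mathsf{card}(I_G(v)).$$

Suppose instead that every wide nonterminal has a tight witness. For a rule $R$ of the form $X\to v\langle\pi;Y_1,\dots,Y_k\rangle$, replace each wide $Y_j$ by a tight witness of it, and each other $Y_j$ by a structure derived from it. The completion of the result is a sentence of $G$. Fix a derivation of it in $G'$, and let $t_R\in I_{G'}(v)$ be the type of its head.

The spine of $t_R$ is $\pi\pi_X$. Writing $t_R=\pi[s;s_1,\dots,s_k]$, we see from (4) that $s_j$ has spine $\pi_{Y_j}$ whenever $Y_j$ is wide.

Let $R\ne R'$ have the same head, and assume $t_R=t_{R'}$. By (2), the rules have the same left side and valency. By (d), they have distinct wide nonterminals $Y,Y'$ at some position. Then $\pi_Y=\pi_{Y'}$, contradicting (2). So the $t_R$ with a given head are distinct. By (3), they also differ from the types counted for pieces and witnesses. Hence $\mathsf{card}(I_{G'}(v))\ge\mathsf{card}(I_G(v))$ for every $v$.

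In neither case does $G'$ improve on $G$. So $G$ is least-valued and of least cardinality.

*Optimality.* If $\alpha$ unified two distinct types of one word, $\alpha[G]$ would be a smaller covering grammar. It remains to exclude useless types. Every assigned type takes all its spine arguments in the derivation of some completion. All its successive results and spine arguments then label nodes. Each spine argument is a variable or some $T_X$, and $T_X$ is itself such a result of an assigned type. This accounts for all subtypes. □

By Theorem 1, Kanazawa's learning functions therefore converge, on suitable structures, to a grammar almost generating any given infinite context-free language.

The proof also preserves most of a prescribed analysis. If $L=\mathsf L(G_0)$ with $G_0$ binary, (1) turns $G_0$ into a headed grammar $\Delta_0$ deriving $\mathsf{FL}(G_0)$. Lemma 3 reattaches only the words in its finitely many sentential forms. So all but finitely many sentences of $G_0$ reappear in $\mathsf{FL}(G)$, with a bounded number of words at the top reattached and the phrases below them intact.

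## 4 Long Rules

Guided unification decides whether to merge two types from local evidence. To control it, we need rules long enough for their valencies to identify them. The *skeleton* of a context-free rule is its right side with each nonterminal replaced by a blank. The *length* of the rule is the length of its right side.

**Lemma 5** *Let $L$ have a grammar in Chomsky normal form with $\nu$ nonterminals. Let $h\ge1$, $K\ge2$, $n=hK$ and $M=(h+2)n$. The strings of $L$ of length at least $n$ are generated by a context-free grammar $\Gamma$ without useless symbols, whose start symbol occurs on no right side, such that:*

- *every rule has length between $n$ and $M$, with at most $h+1$ nonterminals on the right;*
- *at most $Q=(m+1)^K\big((\nu+2)^2(h+1)K^2\big)^{h+2}$ rules share a skeleton.*

**Proof** Add nonterminals $S_0$ and $\#$, and the rule $S_0\to\#S_1$, where $S_1$ is the old start symbol. A *triple* is $X=(A,u,B)$ with $A,B$ nonterminals, $u\in V^*$ and $|u|<K$. Put

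$$R(X)=\{v\in V^*:A\Rightarrow^*uBv\}.$$

The nonterminals of $\Gamma$ are triples. Its start symbol is $(S_0,\varepsilon,\#)$, for which this set is $L$.

A *scheme* for $X$ is a sequence $pY_s\cdots Y_1Y_0$, with $p\in V^n$, $1\le s\le h$ and triples $Y_j=(A_j,u_j,B_j)$, such that for some strings $u',p'$ and nonempty strings $y_1,\dots,y_s$,

$$A_0=A,\qquad u=u_0u',\qquad p=p'u_1y_1\cdots u_sy_s,$$

$$B_0\Rightarrow^*u'Bp'A_1,\qquad B_j\Rightarrow^*y_jA_{j+1}\ \ (1\le j<s),\qquad B_s\Rightarrow^*y_s.$$

Composing these derivations gives $pR(Y_s)\cdots R(Y_0)\subseteq R(X)$.

Conversely, every $v\in R(X)$ with $|v|\ge n$ lies in such a product. Take a tree for $A\Rightarrow^*uBv$. Let $B_0$ be the lowest common ancestor of the leaf $B$ and the $n$-th word of $v$. Let $A_1$ be its right child, and follow the path from $A_1$ to the preterminal above that word.

Given $A_j$ on this path, let $B_j$ be the lowest node of the path, at or below $A_j$, such that the string $u_j$ derived to its left under $A_j$ has length less than $K$. If $B_j$ is the preterminal, put $s=j$ and let $y_s$ be its word. Otherwise the path continues to the right child $A_{j+1}$ of $B_j$, and the yield $y_j$ of the left child satisfies $|u_jy_j|\ge K$. Hence $(s-1)K<n$ and $s\le h$, as required.

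The rules of $X$ arise from its schemes by either keeping each $Y_j$ or replacing it with a member of $R(Y_j)$ shorter than $n$. By induction on length, $X$ derives exactly the members of $R(X)$ of length at least $n$. No $B_j$ is $\#$, so the start symbol occurs on no right side. Remove useless symbols. The first condition is now clear.

A skeleton determines $p$. There are at most $(\nu+2)^2(m+1)^K$ left sides. Every $u_j$ is a factor of $up$ shorter than $K$, which leaves at most $(\nu+2)^2(h+1)K^2$ choices for each blank. This gives the second condition. □

**Definition 3** Suppose each rule of $\Gamma$ is given a *head*, which is an occurrence of a word on its right side, and a valency taking all the other symbols as dependents. Introduce a variable $x_Y$ for every word or nonterminal $Y$, except that the start symbol receives $\mathsf S$. The grammar $G(\Gamma)$ assigns $\pi[x_X;x_{Y_1},\dots,x_{Y_k}]$ to the head of each rule with left side $X$, valency $\pi$ and dependents $Y_1,\dots,Y_k$. It also assigns $x_v$ to each word $v$ occurring as a dependent.

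All argument types of $G(\Gamma)$ are variables. So its derivations of sentences correspond to those of $\Gamma$, and it generates the same strings.

We shall use the following observation to choose heads.

(∗) *If a rule has length $\ell$ and $|\sigma|\le\ell-e$, there are $e$ consecutive positions on its right side, each of which is the head position for some valency $\sigma\mathsf l^i\mathsf r^j$ of size $\ell-1$.*

Indeed, if $\sigma$ takes $g$ dependents on the left, positions $g+1,\dots,g+e$ will do.

## 5 Frame-rigid Grammars

**Definition 4** The *frame* of an occurrence consists of its word, its valency, the sequence of head words of its dependents, and whether it heads the sentence. A grammar is *frame-rigid* if, across all derivations of its sentences, occurrences with the same frame carry the same type.

Semi-rigid grammars are frame-rigid, by Proposition 2. We do not require frame-rigid grammars to be optimal.

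Recall the general form $\mathsf{GF}(D)$ of a finite set $D$ of structures (Buszkowski and Penn (1990)). Each member of $D$ gets type $\mathsf S$, every other phrase gets a new variable, and the words are typed by (1). Write $t\approx t'$ for types of occurrences with the same frame. This refines Marciniec's guide, which relates all alphabetic variants. Define

$$\psi(D)=\eta[\mathsf{GF}(D)],$$

where $\eta$ is a most general unifier of the $\approx$-classes. This is the first stage of guided optimal unification (Marciniec (2004)).

**Theorem 6** *The function $\psi$ is computable in polynomial time and learns the class of frame-rigid grammars.*

**Proof** The unifier only identifies variables, and can be described directly. A frame $f$ with $k$ dependents has *slots* $(f,1),\dots,(f,k)$, and a slot $(f,0)$ for its result unless it heads the sentence. Identify $(f,j)$ with $(f',0)$ whenever, in $D$, the $j$-th dependent of an occurrence with frame $f$ has a head with frame $f'$. The variables of $\psi(D)$ are the resulting classes, each named by its least slot in a fixed ordering. All this takes polynomial time.

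Let $G$ be frame-rigid and $D\subseteq\mathsf{FL}(G)$. Derivations in $G$ define a substitution $\alpha$ with $\alpha[\mathsf{GF}(D)]\subseteq G$. It unifies the $\approx$-classes, so it factors through $\eta$. Therefore

$$D\subseteq\mathsf{FL}(\psi(D))\subseteq\mathsf{FL}(G).\tag{5}$$

Only finitely many frames occur in $\mathsf{FL}(G)$. As $D$ grows, $\psi(D)$ changes only when a new frame appears or two classes of slots merge. So the number of changes is at most the number of frames plus the number of slots. By (5), the final grammar generates $\mathsf{FL}(G)$. □

**Theorem 7** *Every context-free language $L$ equals $\mathsf L(G)$ for a binary frame-rigid grammar $G$. For fixed $V$, both the size of $G$ and the number of mind changes of $\psi$ on $\mathsf{FL}(G)$ can be made polynomial in the size of a Chomsky normal form grammar for $L$.*

**Proof** Fix $h$ with $(m+1)^{1/h}\le\sqrt2$, and apply Lemma 5. Number the rules sharing each skeleton from 1 to at most $Q$. The *tag* of a rule consists of this number, its length and the positions of its blanks.

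There are at most $(M+1)^{h+2}Q$ tags. This is at most $2^{n/2}$ times a polynomial in $\nu$ and $K$, so it is at most $2^{n-h-2}$ for a suitable $K=O(\log(\nu+1))$. Represent distinct tags by distinct binary valencies $\sigma$ of size $n-h-2$. Among any $h+2$ positions of a rule, one holds a word. So by (∗) each rule can be given a head and a valency extending its $\sigma$.

For each string of $L$ shorter than $n$, add one rule deriving it from the start symbol, with its first word as head and a binary valency. The resulting $G=G(\Gamma)$ generates $L$.

An occurrence with empty valency that does not head the sentence has type $x_v$. Every other occurrence heads a rule. If it has fewer than $n-1$ dependents, this is an added rule, and the frame spells out its right side. Otherwise the valency gives the tag. The tag locates the blanks, and the words in the frame supply the rest of the skeleton. The tag then identifies the rule. So $G$ is frame-rigid.

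There are at most $(m+2)^MQ+(m+1)^n$ rules, each giving at most $m^{h+1}$ frames. Since $M=O(\log(\nu+1))$, the bounds follow from the proof of Theorem 6. □

## 6 Semi-rigid Grammars

In a semi-rigid grammar the valency must also account for the words of the dependents. So the number $p_k$ of valencies of size $k$ becomes decisive. There are $j+1$ steps of size $j$, whence

$$\sum_kp_kz^k=\frac1{1-\sum_{j\ge1}(j+1)z^j}=\frac12+\frac{1}{2(1-4z+2z^2)}.$$

Put $c=2+\sqrt2$. For $k\ge1$ we get $p_k=\big(c^{k+1}-(2-\sqrt2)^{k+1}\big)/(4\sqrt2)$. For all $k$, therefore,

$$c^k/2\le p_k\le c^k.\tag{6}$$

**Definition 5** The *growth rate* of $L$ is $\rho(L)=\limsup_if(i)^{1/i}$, where $f(i)$ is the number of strings of length $i$ that are factors of members of $L$.

**Theorem 8** *Every context-free language $L$ with $\rho(L)<2+\sqrt2$ is almost generated by a semi-rigid grammar.*

**Proof** We may assume that $L$ is infinite. Choose $\theta<c$ and $C\ge1$ with $f(i)\le C\theta^i$ for all $i$. Fix $h$ with $\theta_1=\theta(m+1)^{1/h}<c$, and apply Lemma 5 with $K$ large.

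As $\Gamma$ has no useless symbols, each skeleton consists of at most $h+2$ factors of members of $L$, separated by blanks. So the number of rules of length $\ell$, where $n\le\ell\le M$, is at most

$$Q(M+1)^{h+1}C^{h+2}\theta^\ell\le K^{O(1)}\theta_1^\ell.$$

Put $e=h+m+2$ and $j=\lceil\log_2(M+1)\rceil$. A *code* for length $\ell$ consists of $j$ binary steps spelling the number $\ell$, followed by any valency of size $\ell-e-j$. Distinct codes are incomparable. By (6), there are at least $c^\ell/K^{O(1)}$ codes for length $\ell$. For large $K$, every rule can therefore have its own code.

Apply (∗) to a rule and its code. At least $m+1$ of the $e$ positions hold words, so some word $v$ occurs twice among them. Make one of these occurrences the head. The type of the rule then has $x_v$ as an argument.

Consider the types of a word $v$ in $G(\Gamma)$. Those coming from rules have pairwise incomparable spines, and each properly contains $x_v$. So no two types of $v$ are unifiable. No type is useless, because $\Gamma$ has no useless symbols. Distinct types of $v$ have distinct spines, which excludes (R1). All argument types are primitive, so this also excludes (R2). □

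For the converse we show that a semi-rigid grammar cannot generate a good error-correcting code of higher rate.

**Lemma 9** *There are numbers $\gamma_d$ $(d\ge2)$, depending only on $d$ and $m$ and tending to 1 as $d\to\infty$, with the following property. Let $G$ be semi-rigid. Suppose that, among sufficiently long strings of $\mathsf L(G)$, all lengths are congruent modulo some $N\ge d$, and distinct strings of equal length differ in at least $d^3$ places. Then*

$$\limsup_n\ \mathsf{card}(\mathsf L(G)\cap V^n)^{1/n}\le c\,\gamma_d.$$

**Proof** Let $n$ be large, and fix a sentence and a derivation for each string of $\mathsf L(G)\cap V^n$. View its $n$ occurrences as a tree, in which the children of an occurrence are the heads of its dependents. A phrase, and also its head, is *big* if the phrase has at least $d$ words, and *small* otherwise. *Select* a big occurrence if any of the following holds:

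- it is the root;
- it has at least $d$ children;
- it has no big child;
- it has two or more big children;
- its depth lies in the residue class modulo $d$ that contains the fewest occurrences (fix one such class).

Each clause selects at most $n/d$ occurrences. For the third, the phrases concerned are disjoint, and the fourth selects fewer than the third. So at most $5n/d$ occurrences are selected.

Consider a big dependent of a selected occurrence. It leads, through a chain of fewer than $d$ unselected big occurrences, to a unique topmost selected one. Its words outside the phrase of that occurrence form its *margin*. Each member of the chain has fewer than $d$ children, exactly one of them big. So the margin has fewer than $d^3$ words.

Form the *outline* of the string as follows. Put round brackets around the phrases of selected occurrences, and square brackets around their big dependents. Replace each margin word by a dot, and each small dependent of a selected occurrence by a single dot.

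An outline has at most $n$ dots and at most $q=\lfloor25n/d\rfloor$ other symbols, and it ends with a bracket. Padding it with dots shows that there are at most $\binom{n+q}{q}(m+5)^q$ outlines. Let $\gamma_d$ be the limit of the $n$-th root of this bound. Then $\gamma_d\to1$ as $d\to\infty$.

The outline shows how many dependents each selected occurrence has. These numbers add up to less than $n$. By (6), there are at most $c^n$ choices for the valencies of the selected occurrences. It remains to show that the outline and these valencies determine the string.

Suppose two derivations agree on them. By Proposition 2, corresponding selected occurrences have equal types. By (1), so do their phrases and their corresponding dependents.

Replace one small dependent of a selected occurrence in the first sentence by its counterpart in the second. The result is a sentence whose length differs from $n$ by less than $d$, so its length is $n$. Its yield differs from the first string in fewer than $d$ places, so the two are equal. Hence corresponding small dependents have equal yields.

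Likewise, replace the part of the first structure that carries one margin by its counterpart. The types at its top and bottom agree, so the result is a sentence. The outline fixes the length of the margin on each side, so fewer than $d^3$ places change. Hence corresponding margins are equal. The remaining words are shown in the outline, and the two strings coincide. □

**Theorem 10** *Every regular language $F$ with $\rho(F)>2+\sqrt2$ has a regular subset that differs in infinitely many strings from $\mathsf L(G)$, for every semi-rigid grammar $G$.*

**Proof** Choose $\theta$ with $c<\theta<\rho(F)$, and $d$ with $c\gamma_d<\theta$. Take a deterministic automaton for $F$ without useless states, and let $H$ be its adjacency matrix. Factors label paths, so $\rho(F)$ is at most the spectral radius of $H$, which equals $\limsup_N\operatorname{tr}(H^N)^{1/N}$. Thus some state has at least $\theta^N$ loops of length $N$, for infinitely many $N$.

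Choose greedily, as in Gilbert (1952), a set $U$ of labels of these loops that pairwise differ in at least $d^3$ places. Each choice excludes at most $(Nm)^{d^3}$ labels. For a suitable large $N\ge d$ we therefore have $\mathsf{card}(U)^{1/N}>c\gamma_d$.

Let $u$ lead from the initial state to the chosen state, and let $w$ lead from it to a final state. Then $uU^+w\subseteq F$. A language differing finitely from $uU^+w$ satisfies the conditions on strings in Lemma 9 and violates its bound. So no semi-rigid grammar generates it. □

Over four words, the growth rates of the regular languages $U^+$ with $U\subseteq V^N$ are dense in $[1,4]$. Hence the constant in Theorem 8 cannot be increased.

**Corollary 11** *Every context-free language over $V$ is almost generated by a semi-rigid grammar if and only if $\mathsf{card}(V)\le3$.*

**Proof** We have $\rho(L)\le m=\rho(V^+)$ and $3<c<4$. Apply Theorems 8 and 10. □

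For binary semi-rigid grammars the same proofs apply with $p_k=2^k$ and give the threshold 2. They do not decide what happens at the threshold itself. In particular, the case of binary semi-rigid grammars over two words remains open.

Finally, finite exceptions cannot be avoided in general if grammars are to be optimal.

**Proposition 12** *No optimal grammar generates $\{a,aa\}$.*

**Proof** Suppose $G$ does. Then $\mathsf S\in I_G(a)$. Choose a derivation of $aa$ in which the type $t\in I_G(a)$ of the argument is as small as possible. If $t=\mathsf S$, then $aaa\in\mathsf L(G)$. If $t$ is a variable, it unifies with $\mathsf S$. So $t=(t_1,\dots,t_n)_i$.

No $t_j$ is useless. Hence each $t_j$ with $j\ne i$ is the type of some structure, and $t_i$ labels a node in a derivation of a sentence. Put at that node the word $a$, with type $t$, applied to those structures. The result is a sentence with at least two words, so its yield is $aa$. The type of its argument is a proper subtype of $t$, contrary to the choice of $t$. □
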